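# A SHORT PROOF OF THE LIMIT THEOREMS FOR THE WARP-SPEED MONTE CARLO METHOD

Claude

*Autonomous unpublished manuscript*

This note gives a short, elementary proof of the limit theorems of Giacomini, Politis, and White (2013) for Monte Carlo experiments with one bootstrap resample per replication, under their assumptions. The proof uses the mean and variance of a binomial count at two fixed points, and it avoids an incorrect step in the published proof of the coverage result.

## 1. INTRODUCTION

A simulation study of a bootstrap procedure is expensive because every simulated sample must itself be resampled many times. White (1998) and Davidson and MacKinnon (2002, 2007) proposed resampling each sample once and pooling the results. Giacomini, Politis, and White (2013; henceforth GPW) named this the Warp-Speed method and supplied its general theory. Their Theorem 1 shows that the pooled distribution estimates the expected bootstrap distribution. Its main consequence, their Corollary 2, gives the limits of the critical value, the coverage probability, and the coverage estimator. It assumes that the law of the root and the expected bootstrap law have weak limits that are regular at the relevant quantile.

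This note proves both results, together with the other theorem and corollaries of GPW. Theorem 1 takes three sentences. The larger gain is in Corollary 2, where one chain of inequalities replaces a quantile lemma, a Slutsky-type theorem, and an argument about uniform convergence. That last argument rests on an identity that is false in general, so the new proof also closes a gap.

The ingredients are classical. Davidson and MacKinnon (2007) and Davidson (2017) view the experiment as a sample of pairs, each consisting of a statistic and one bootstrap statistic. The Bernoulli variance calculation is in GPW. Trapping a quantile between two fixed points is the textbook way to prove its consistency; see Serfling (1980, Sec. 2.3) and Politis, Romano, and Wolf (1999, Lem. 1.2.1). The contribution here is to notice that the same two points trap the coverage estimator, whose expectation is exactly the coverage probability.

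I know of no other published proof of the GPW results in their generality. Chang and Hall (2015) study higher-order accuracy of the method for smooth functions of means, under moment and Cramér conditions. The closest mathematical work concerns empirical ordinal dominance curves, or P–P plots, for fixed distributions (Hsieh and Turnbull, 1996; Beare and Kaji, 2026). The decomposition used in that literature can be adapted to repair GPW's proof, but it requires a uniform law of large numbers. The present proof does not.

Section 2 describes the idea. Section 3 states the results for scalar roots, and Section 4 covers general roots. Section 5 compares the proof with the earlier arguments. The proofs are in the Appendix and use no result from the works cited.

## 2. HEURISTICS

Each of $K$ replications produces a root $R_k$ and one bootstrap root $R_k^*$. Let $\hat F$ and $\hat G$ be the empirical distribution functions of these two lists. The Warp-Speed critical value $\hat q$ is the $\alpha$-quantile of $\hat G$, and the estimated coverage is $\hat F(\hat q)$.

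The apparent difficulty is that $\hat F$ is evaluated at a random point that is not independent of it. But for any fixed $a<b$,

$$
\hat G(a)<\alpha<\hat G(b)\quad\Longrightarrow\quad a\le\hat q\le b\quad\Longrightarrow\quad\hat F(a)\le\hat F(\hat q)\le\hat F(b).
$$

These implications hold for every outcome, so the dependence is irrelevant. Only the four numbers $\hat G(a)$, $\hat G(b)$, $\hat F(a)$, and $\hat F(b)$ need to be controlled, and each is a binomial proportion.

## 3. SCALAR ROOTS

Let $X^n=(X_1,\dots,X_n)$ be a sample with entries in a measurable space $\mathbf X$, governed by a probability $P$ with expectation $\mathbb E$. The entries may be dependent and heterogeneous. A resampling scheme draws $X^{*n}$ from a conditional law $P_n^*$ given $X^n$. The first two assumptions retain what is needed from GPW's Assumptions 3.1–3.6 and their definition of the global probability $\mathbf P_n$.

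**Assumption 3.1** (Measurability). The parameter $\theta_P$ lies in a measurable space $\Theta$. For each $n$, the estimator $\hat\theta_n:\mathbf X^n\to\Theta$ and the root $R_n:\mathbf X^n\times\Theta\to\mathbb R$ are measurable.

**Assumption 3.2** (Replications). Under a probability $\mathbf P_n$ with expectation $\mathbf E_n$, the pairs $(X_k^n,X_k^{*n})$, $k=1,2,\dots$, are independent copies of $(X^n,X^{*n})$.

The distribution function of the root, the bootstrap distribution function, and the expectation of the latter are

$$
F_n(x)\equiv P\{R_n(X^n,\theta_P)\le x\},\qquad
\hat J_n(x)\equiv P_n^*\{R_n(X^{*n},\hat\theta_n(X^n))\le x\},\qquad
G_n(x)\equiv\mathbb E\hat J_n(x).
$$

**DEFINITION 3.1** (Warp-Speed statistics). *Fix $\alpha\in(0,1)$. Suppressing $n$ and $K$ in the notation, write $R_k\equiv R_n(X_k^n,\theta_P)$ and $R_k^*\equiv R_n(X_k^{*n},\hat\theta_n(X_k^n))$, and set*

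$$
\hat F(x)\equiv\frac1K\sum_{k=1}^K\mathbf 1\{R_k\le x\},\qquad
\hat G(x)\equiv\frac1K\sum_{k=1}^K\mathbf 1\{R_k^*\le x\},
$$

$$
\hat q\equiv\inf\{x:\hat G(x)\ge\alpha\},\qquad \alpha^{WS}\equiv\hat F(\hat q).
$$

The $k$th confidence set $\{\theta:R_n(X_k^n,\theta)\le\hat q\}$ covers $\theta_P$ exactly when $R_k\le\hat q$. Thus $\alpha^{WS}$ is the fraction of the $K$ sets that cover $\theta_P$.

Each result below contains the result of GPW with the same number.¹

**THEOREM 1.** *Under Assumptions 3.1 and 3.2, for all $n$ and $K$ and all real $x$ and $c$,*

$$
\mathbf E_n\big[(\hat G(x)-c)^2\big]=\frac{G_n(x)(1-G_n(x))}{K}+(G_n(x)-c)^2. \tag{1}
$$

*The same identity holds with $\hat F,F_n$ in place of $\hat G,G_n$. In particular, for each $n$ and $x$,*

$$
\mathbf E_n\big[(\hat G(x)-\mathbb E\hat J_n(x))^2\big]\le\frac1{4K}\to0\quad\text{as }K\to\infty. \tag{2}
$$

The next two conditions are GPW's Assumptions 3.7 and 3.8.

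**Assumption 3.3** (Limit of the expected bootstrap law). For some distribution function $G$, $G_n(x)\to G(x)$ as $n\to\infty$ at every continuity point of $G$.

**Assumption 3.4** (Limit of the law of the root). For some distribution function $F$, $F_n(x)\to F(x)$ as $n\to\infty$ at every continuity point of $F$.

From now on, limits involving the Warp-Speed statistics are taken as $\min(n,K)\to\infty$, with no restriction on the relative rates. Convergence in probability for these statistics refers to $\mathbf P_n$.

**COROLLARY 1.** *Let Assumptions 3.1 and 3.2 hold. Under Assumption 3.3, $\hat G(x)\to G(x)$ at each continuity point of $G$. Under Assumption 3.4, $\hat F(x)\to F(x)$ at each continuity point of $F$. Both limits hold in mean square, and hence in probability.*

Let $q\equiv\inf\{x:G(x)\ge\alpha\}$, which is finite because $0<\alpha<1$.

**COROLLARY 2.** *Let Assumptions 3.1–3.3 hold, and suppose that*

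$$
G(x)>\alpha\quad\text{for all }x>q. \tag{3}
$$

*(i) Then $\hat q\to q$ in probability.*

*(ii) If, in addition, Assumption 3.4 holds and $F$ is continuous at $q$, then*

$$
\mathbf P_n\{R_k\le\hat q\}=\frac1K\sum_{j=1}^K\mathbf P_n\{R_j\le\hat q\}\to F(q),
$$

*uniformly in $k=1,\dots,K$.*

*(iii) Under the conditions of (ii), $\alpha^{WS}\to F(q)$ in probability.*

GPW require $G$ to be continuous and strictly increasing at $q$. Strict increase alone gives $G(x)>G(q)\ge\alpha$ for $x>q$, which is (3). Their continuity condition on $G$ is therefore unnecessary.

The last condition, GPW's Assumption 3.9, says that the bootstrap is consistent.

**Assumption 3.5** (Consistency). At every continuity point of $F$, $\hat J_n(x)\to F(x)$ in $P$-probability as $n\to\infty$.

**COROLLARY 3.** *Let Assumptions 3.1, 3.2, 3.4, and 3.5 hold, and let $F$ be continuous and strictly increasing at $\inf\{x:F(x)\ge\alpha\}$. Then $\mathbf P_n\{R_k\le\hat q\}\to\alpha$ uniformly in $k=1,\dots,K$, and $\alpha^{WS}\to\alpha$ in probability.*

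## 4. GENERAL ROOTS

GPW also consider a parameter in a linear space $\Theta$ and a measurable root $\tilde R_n$ with values in a normed space. They form confidence sets from $R_n\equiv g\circ\tilde R_n$, where $g$ is continuous, nonnegative, and zero only at the origin.

This $R_n$ is real-valued and measurable, and Assumption 3.1 allows any measurable space $\Theta$. The four results of Section 3 therefore apply as they stand. They give, in order, GPW's Theorem 2 and Corollaries 4, 5, and 6.²

## 5. COMPARISON WITH EARLIER ARGUMENTS

Nothing in this section is needed for the proofs.

### 5.1. The Published Proof

The two arguments differ as follows.

| Result | GPW | This note |
|---|---|---|
| Theorem 1 | Strong law for auxiliary resamples, then mean and variance | Binomial mean and variance |
| Corollary 1 | Expansion of a square, with a cross term to bound | Set $c=G(x)$ in (1) |
| Corollary 2(i) | Appeal to the argument of Politis et al. (1999, Lem. 1.2.1) | Show $a\le\hat q\le b$ directly |
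| Corollary 2(iii) | Part (ii), recentering, conditioning, and a supremum bound | Apply $\hat F$ to $a\le\hat q\le b$ |
| Corollary 2(ii) | Lehmann and Romano (2005, Cor. 11.2.3) | Take expectations in (iii) |

GPW obtain their supremum bound from their equation (A.10). With $Q\equiv[q-\delta,q+\delta]$ and $\tilde{\mathbf P}_n\equiv\mathbf P_n(\,\cdot\mid\hat q\in Q)$, it asserts that

$$
\sup_{x\in Q}\tilde{\mathbf P}_n\big\{|\hat F(x)-F_n(x)|>\epsilon\big\}
=\tilde{\mathbf P}_n\Big\{\sup_{x\in Q}|\hat F(x)-F_n(x)|>\epsilon\Big\}. \tag{4}
$$

This identity can fail for every $n$ and $K$. Let the observations be independent and uniform on $[0,1]$, let $R_n(X^n,\theta)=X_1$, and let $X^{*n}$ be an independent copy of $X^n$. All the assumptions hold. Take $\alpha=\epsilon=1/2$ and $\delta=1/4$. The event $\{\hat q\in Q\}$ has positive probability and is independent of $\hat F$, so the conditioning has no effect.

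Put $A_x\equiv\{|\hat F(x)-x|>1/2\}$. The event $A_{1/2}$ is empty. For $1/4\le x<1/2$,

$$
A_x=\{\hat F(x)>\tfrac12+x\},\qquad A_{1-x}=\{\hat F(1-x)<\tfrac12-x\}.
$$

These two events are disjoint because $\hat F$ is nondecreasing, and they are equally likely by symmetry. The right side of (4) is the probability of $\bigcup_{x\in Q}A_x$, so it is at least twice the left side. The left side is at least $\mathbf P_n(A_{1/4})\ge4^{-K}>0$. Hence (4) is false here. The conclusion GPW draw from it is nevertheless true, by Corollary 2(iii).

### 5.2. The Route Through Uniform Convergence

The usual way to treat a quantity such as $\hat F(\hat q)$ is to split off a uniform error; see, e.g., Beare and Kaji (2026, proof of Lem. 3). In the present setting this gives

$$
|\hat F(\hat q)-F(q)|\le\sup_x|\hat F(x)-F_n(x)|+|F_n(\hat q)-F(q)|.
$$

The first term needs a uniform law of large numbers that allows the distribution to change with $n$, such as the inequality of Dvoretzky, Kiefer, and Wolfowitz (1956). The second still needs the consistency of $\hat q$ and a bracket $F_n(a)\le F_n(\hat q)\le F_n(b)$, since $F_n$ need not converge uniformly.

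The proof in the Appendix applies that bracket to $\hat F$ itself. The whole argument then costs no more than the second term, and the first term never arises.

## NOTES

1. In GPW's notation, $F_n$, $F$, and $G$ are $J_n(\cdot,P)$, $J(\cdot,P)$, and $\breve J(\cdot,P)$. The quantities $\hat G$, $\hat q$, $q$, and $\alpha^{WS}$ are $\bar J_{n,K}$, $\hat q_{n,K}(\alpha)$, $\breve q(\alpha,P)$, and $\alpha^{WS}_{n,K}$.

2. GPW's Corollary 4 refers to continuity points of $J$, which its hypotheses do not define, and omits their Assumption 3.3′ on the estimator. I read it as the analog of their Corollary 1, with continuity points of $\breve J$ and a measurable estimator.

## APPENDIX: Mathematical Proofs

**Proof of Theorem 1.** The $R_k^*$ are independent, and $\mathbf P_n\{R_k^*\le x\}=\mathbb E\hat J_n(x)=G_n(x)$ by iterated expectations. Hence $K\hat G(x)$ is binomial$(K,G_n(x))$, and likewise $K\hat F(x)$ is binomial$(K,F_n(x))$. In each case (1) is variance plus squared bias, and $c=G_n(x)$ gives (2). ∎

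**Proof of Corollary 1.** Take $c=G(x)$ in (1). The first term on the right is at most $1/(4K)$, and the second tends to zero by Assumption 3.3. For $\hat F$, take $c=F(x)$ and use Assumption 3.4. ∎

**Proof of Corollary 2.** Fix $\epsilon>0$. A distribution function has at most countably many discontinuities, so the points chosen below exist.

*(i)* Choose continuity points $a\in(q-\epsilon,q)$ and $b\in(q,q+\epsilon)$ of $G$. The definition of $q$ and (3) give $G(a)<\alpha<G(b)$. By Corollary 1, with probability tending to one, $\hat G(a)<\alpha<\hat G(b)$ and therefore

$$
a\le\hat q\le b. \tag{A.1}
$$

On this event $|\hat q-q|<\epsilon$.

*(iii)* Since $F$ is continuous at $q$, we may also require $a$ and $b$ to be continuity points of $F$ with $F(q)-\epsilon<F(a)$ and $F(b)<F(q)+\epsilon$. Then, with probability tending to one,

$$
F(q)-\epsilon<\hat F(a)\le\alpha^{WS}\le\hat F(b)<F(q)+\epsilon.
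$$

The outer inequalities follow from Corollary 1. The inner ones follow by applying the nondecreasing function $\hat F$ to (A.1).

*(ii)* The pairs $(R_k,R_k^*)$ are independent and identically distributed, and $\hat q$ is a symmetric function of them. So $\mathbf P_n\{R_k\le\hat q\}$ is the same for all $k\le K$ and equals its average over $k$, which is $\mathbf E_n\alpha^{WS}$. Since $0\le\alpha^{WS}\le1$, part (iii) gives $\mathbf E_n\alpha^{WS}\to F(q)$. ∎

**Proof of Corollary 3.** Since $0\le\hat J_n\le1$, taking expectations in Assumption 3.5 gives Assumption 3.3 with $G=F$. Continuity at $q$ gives $F(q)=\alpha$, and strict increase gives (3). Now apply Corollary 2. ∎
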